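# Next-Token Prediction Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

For general model classes, existing out-of-sample guarantees for next-token prediction decay with the number of training tokens only if the text forgets its past quickly. We show that this restriction is a property of the parametrization, and not of empirical risk minimization or of model size. Every class of complexity $\mathcal C$ can be replaced, before any data are seen, by a class of nearly the same complexity on which minimizing the cross-entropy of $N$ documents of length $T$ gives out-of-sample error $\tilde{\mathcal O}(\mathcal C/NT)$. No mixing, Markov property or bound on the logits is needed, and the class may be misspecified. More generally, any universal code for the corpus yields a model class on which empirical risk minimization matches the redundancy of the code, up to logarithms. Post-processing the original minimizer is not enough: using Ruzsa–Szemerédi graphs, we show that every post-processing can lose a polynomial factor in $\mathcal C$.

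## 1 INTRODUCTION

A language model is trained by minimizing the next-token cross-entropy on $N$ documents of $T$ tokens, and is then used on documents it has not seen. The tokens of a document are drawn as

$$x_t\sim p^\star(\cdot\mid x_1,\dots,x_{t-1}),\qquad t=1,\dots,T, \tag{1}$$

and can depend on each other arbitrarily strongly. For a class of complexity $\mathcal C$, the basic question is whether the error behaves like $\mathcal C/N$ or like $\mathcal C/NT$. When there are more parameters than documents, only the second rate says anything.

Yüksel and Flammarion (2025a) proved the second rate for the error on the training contexts. Their bounds on new documents either pay the mixing time, or decay as $1/\sqrt{NT}$ under a local mixing or coupling condition. They ask how learning can succeed despite slow mixing. The question matters because text does not mix: a topic chosen in the first line can last until the end.

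For a fixed class the obstruction is real. Suppose that a fraction $1/N$ of the documents opens with a special token and continues with coin flips, whose unknown bias is $1/4$ or $3/4$. With constant probability the corpus contains no such document. The learner must then guess between two models, and its error is $\Omega(1/N)$ however large $T$ is. One bit is missing, and it is paid for $T$ times.

A predictor that revised its guess while reading would pay once. Bayesian mixtures do this, and they attain the rate $\mathcal C/NT$ (Yang and Barron, 1999). However, they keep either the corpus or a weight for each of the $e^{\mathcal C}$ hypotheses. We ask whether one model, described by about $\mathcal C$ nats and chosen by its training loss, can do as well.

We obtain three results.

(i) Every class has a *completion* of nearly the same complexity on which plain empirical risk minimization has out-of-sample error $\tilde{\mathcal O}(\mathcal C/NT)$, whatever the dependence between tokens. The same holds for every family of sources that can be compressed.

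(ii) Sampling one parameter from a suitable Gibbs distribution, and decoding it by an explicit data-independent rule, gives error at most $4\mathcal C/NT$.

(iii) For the minimizer over the original class, the best decoding rule has worst-case error between $\mathcal C^{35/34}/NT$ and $\mathcal O(\mathcal C^{3/2}/NT)$. Reaching the optimal rate therefore requires changing which model is selected.

## 2 RELATED WORKS

**Generalization of next-token prediction.** Lotfi et al. (2024) and Yüksel and Flammarion (2025a) bound the error on training contexts in terms of the number of tokens. Bounds of this kind on new documents use mixing or coupling conditions (Yüksel and Flammarion, 2025a,b; Kavian et al., 2026). Without such conditions, Xu et al. (2026) obtain a per-token error of order $\mathcal C/N$ for bounded likelihood ratios. Chen et al. (2025) exhibit a class in which every estimator that stays in the class has per-token error $\Omega(1/N)$. They also study test-time training for autoregressive linear models.

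**Density estimation.** Maximum likelihood and minimum description length (MDL) converge in Hellinger distance under almost no assumptions (Barron and Cover, 1991; Zhang, 2006). This does not control the cross-entropy on new documents. Progressive mixtures do control it (Yang and Barron, 1999), and Han et al. (2021) use the same link with compression for Markov chains without a spectral gap. For $e^{\mathcal C}$ arbitrary densities, Compton et al. (2026) identify the optimal high-probability Kullback–Leibler rate as $\mathcal C\ln(1/\delta)/N$. They note that no rule selecting one of the densities has a meaningful guarantee, and their estimator is a data-dependent mixture.

**Sources of the techniques.** Our decoding rule is a bootstrap predictive distribution in the sense of Harris (1989). The comparison of two independent batches in Lemma B.1 was suggested by the threshold argument of Bollobás and Thomason (1987). Lemma B.2 is a finite counterpart of the theorem of Vereshchagin and Vitányi (2004) that ideal MDL selects a model for which the data are typical. The lower bound uses the graphs of Alon et al. (2013), much as they are used in coded caching (Shanmugam et al., 2017).

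## 3 PRELIMINARIES

We write $\mathrm{KL}(P\|Q)$ for the Kullback–Leibler divergence and $P^N$ for the $N$-fold product of $P$. The squared Hellinger distance is $\mathrm h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is convex in each argument and at most $\mathrm{KL}(P\|Q)$. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ also hides logarithmic factors.

### 3.1 Data generation process

Let $\mathcal D$ be a dictionary of $d\ge2$ tokens. A *source* is any distribution $P$ on $\mathcal D^T$. We identify it with its next-token probabilities, starting from the empty context. The corpus consists of $N$ independent documents $x^{(1)},\dots,x^{(N)}$ from an unknown source $P^\star$.

A *predictor* $q$ assigns a next-token distribution to every prefix. It may give mass to an empty token $\phi\notin\mathcal D$, which never occurs in the data. We write $Q(x)=\prod_tq(x_t\mid x_{<t})$ and use $q$ and $Q$ interchangeably.

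### 3.2 Empirical risk minimization

The training loss and the out-of-sample error are

$$\hat{\mathcal L}(q)=-\frac1{NT}\sum_{t,n}\ln q\big(x^{(n)}_t\mid x^{(n)}_{<t}\big),$$

$$\mathcal L(q)=\frac1T\sum_{t}\mathbb E_{x\sim P^\star}\,\mathrm{KL}\big(p^\star(\cdot\mid x_{<t})\,\|\,q(\cdot\mid x_{<t})\big)=\frac1T\,\mathrm{KL}(P^\star\|Q). \tag{2}$$

An empirical risk minimizer (ERM) over a class is any member that minimizes $\hat{\mathcal L}$.

### 3.3 Compressibility

We measure the complexity of a family of sources by the overhead of a universal code.

**Definition 3.1.** *Let $\mathcal R\ge1$. A nonempty family $\mathcal F$ of sources is $(\mathcal R,\delta)$-compressible if there is a positive distribution $\mathbb Q$ on corpora such that every $P\in\mathcal F$ satisfies*

$$\mathrm{KL}(P^N\|\mathbb Q)\le\mathcal R\qquad\text{and}\qquad P^N\big(P^N>e^{\mathcal R}\mathbb Q\big)\le\delta/10 .$$

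Fix such a $\mathbb Q$ and an integer $0\le m<N$. For a batch $S=(s_1,\dots,s_m)$ of documents, the progressive mixture is

$$\hat Q_S(x)=\frac1{m+1}\sum_{i=0}^m\mathbb Q\big(x^{(i+1)}=x\mid x^{(1)}=s_1,\dots,x^{(i)}=s_i\big).$$

**Definition 3.2.** *The read-out of a source $P$ is $Q_P=\mathbb E_{S\sim P^m}\,\hat Q_S$.*

In words, $P$ writes $m$ synthetic documents, the code reads them as a prompt, and its predictions are averaged over prompts. The training corpus plays no role. The next-token probabilities of $Q_P$ reweight the prompts according to the current prefix, so the read-out learns in context.

### 3.4 Examples

**Finite classes.** Let $\{P_\theta:\theta\in\Theta\}$ be a finite class of positive distributions, and let $\mathcal C=\max\{1,\ln|\Theta|\}$. The uniform mixture $\mathbb Q$ of the $P_\theta^N$ shows that the class is $(\mathcal C,\delta)$-compressible for every $\delta$. We always use this $\mathbb Q$ for finite classes, and write $Q_\theta$ for the read-out of $P_\theta$.

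**Lipschitz logit classes.** Let $p_\theta$ be the softmax of logits $f_\theta$, with any context length. We keep two of the assumptions of Yüksel and Flammarion (2025a), who verify them for linear and self-attention predictors.

**Assumption 3.3.** *There are $L,\mathcal C\ge1$ such that $\|f_\theta-f_{\theta'}\|_2\le L\|\theta-\theta'\|$ on every context, and $\Theta$ has an $\epsilon$-net of log-cardinality at most $\mathcal C\ln(e/\epsilon)$ for every $0<\epsilon\le1$.*

Take $\epsilon=1/(LNT)$. Rounding $\theta$ to the net changes each log-probability by at most $2L\epsilon$, and hence the log-likelihood of a corpus by at most $2$. The uniform mixture over the net therefore satisfies $P_\theta^N\le e^{\mathcal C\ln(eLNT)+2}\,\mathbb Q$ for all $\theta$.

Let $\mathcal F_\varepsilon$ be the family of *all* sources $P$ such that $\mathrm{KL}(P\|P_\theta)\le T\varepsilon$ for some $\theta$. By Lemma A.2 applied to $P^N$ and $P_\theta^N$, this family is $(\mathcal R,\delta)$-compressible with

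$$\mathcal R=\mathcal C\ln(eLNT)+3+10NT\varepsilon/\delta. \tag{3}$$

**Arbitrary families.** Let $r_n$ be the minimax value of $\mathbb E\mathcal L$ over $\mathcal F$, among all learning algorithms that receive $n$ documents. Put $\bar r_N=\frac1N\sum_{n=0}^{N-1}r_n$, which is at most $\ln d$. Predict each document from the previous ones by a nearly minimax algorithm with positive outputs. This defines a $\mathbb Q$ with $\mathrm{KL}(P^N\|\mathbb Q)\le NT\bar r_N+1$ on $\mathcal F$. By Lemma A.2, $\mathcal F$ is $(\mathcal R,\delta)$-compressible with

$$\mathcal R=1+10(NT\bar r_N+1)/\delta. \tag{4}$$

## 4 SAMPLE COMPLEXITY WITHOUT MIXING

**Empirical risk minimization.** Our main result turns a universal code into a model class.

**Theorem 4.1.** *Let $0<\delta<e^{-1}$ and let $\mathcal F$ be $(\mathcal R,\delta)$-compressible. There is a finite class $\tilde{\mathcal P}$ of predictors, indexed by a subset of $\mathcal F$, with*

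$$\ln|\tilde{\mathcal P}|\le\mathcal R+\mathcal O\big(\ln(\mathcal R/\delta)\big),$$

*that has the following property. For every $P^\star\in\mathcal F$, with probability at least $1-\delta$, every ERM $\hat q$ over $\tilde{\mathcal P}$ satisfies*

$$\mathcal L(\hat q)=\mathcal O\left(\frac{\mathcal R}{NT}\,\ln\frac{\mathcal R}{\delta}\,\ln\frac{N\mathcal R}{\delta}\right). \tag{5}$$

*If $\mathcal R\ge N\ln(eN)$, the class can be chosen so that*

$$\mathcal L(\hat q)=\mathcal O\left(\frac{\mathcal R}{NT}\ln\frac1\delta\right). \tag{6}$$

We call $\tilde{\mathcal P}$ a completion of $\mathcal F$. Its member indexed by $P$ is

$$\tilde p(x_t\mid x_{<t})=a_P\,M_P(x_t\mid x_{<t}),\qquad M_P=(1-\alpha)P+\alpha Q_P, \tag{7}$$

with the remaining mass $1-a_P$ on $\phi$. Both changes to $P$ are small: $\alpha\le\delta/N$ and $1-a_P=\tilde{\mathcal O}(\mathcal R/NT)$. The first lets the model recover on documents that it finds very unlikely. The second acts as a fixed penalty.

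The completion of a finite class has no more members than the class itself. For such classes, (6) matches the optimal rate among all estimators (Compton et al., 2026) up to a constant. This happens in the regime $\mathcal C\ge N\ln(eN)$, where bounds that count documents are vacuous.

Substituting (3) gives a guarantee in the setting of Yüksel and Flammarion (2025a). It needs neither their mixing and boundedness assumptions nor exact well-specification.

**Corollary 4.2.** *Let Assumption 3.3 hold, and let $0\le\varepsilon\le1$ and $0<\delta<e^{-1}$. There is a class of log-cardinality $\tilde{\mathcal O}(\mathcal C+NT\varepsilon/\delta)$ with the following property. Whenever $\mathcal L(p_\theta)\le\varepsilon$ for some $\theta$, with probability at least $1-\delta$ every ERM over the class satisfies*

$$\mathcal L(\hat q)=\tilde{\mathcal O}\left(\frac{\varepsilon}{\delta}+\frac{\mathcal C}{NT}\right).$$

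Substituting (4) compares ERM with all learning algorithms, one family at a time.

**Corollary 4.3.** *Every family $\mathcal F$ has a completion of log-cardinality $\mathcal O(1+NT\bar r_N)$ such that, for every $P^\star\in\mathcal F$, with probability at least $0.9$ every ERM satisfies*

$$\mathcal L(\hat q)=\mathcal O\left(\Big(\bar r_N+\frac1{NT}\Big)\ln^2(eNTd)\right).$$

For instance, suppose that some algorithm has error at most $A(n+1)^{-b}$ from $n$ documents, for all $n$ and some $0\le b\le1$. Then $\bar r_N\le AN^{-b}\ln(eN)$, so ERM attains the same power law up to logarithms and an additive $1/NT$.

**Sampling instead of minimizing.** For finite classes, randomized training removes all logarithmic factors.

**Theorem 4.4.** *Let $\Theta$ be finite and $m=\lfloor N/2\rfloor$. Given a prior $\pi$, draw $\hat\theta$ with probability proportional to $\pi(\theta)\exp(-NT\hat{\mathcal L}(p_\theta))$. Then*

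$$\mathbb E\,\mathcal L(Q_{\hat\theta})\le\frac{4\mathcal C}{NT}$$

*on average over $\theta^\star\sim\pi$, where $P^\star=P_{\theta^\star}$. Moreover, there is a prior for which the bound holds for every $\theta^\star\in\Theta$.*

**Post-processing is not enough.** One might hope to keep the ERM over the original class and change only how its weights are decoded. The next result rules this out, even with many more documents than parameters.

**Theorem 4.5.** *There are arbitrarily large $\mathcal C$ such that, for all $N,T\ge\mathcal C$, some class with $d=2$, $\ln|\Theta|=\mathcal C$ and logits bounded by $\ln(10N^2)$ has the following property. For every ERM $\hat\theta$ over $\Theta$ and every data-independent map $\theta\mapsto q_\theta$ into predictors,*

$$\max_{\theta^\star\in\Theta}\ \mathbb E\,\mathcal L(q_{\hat\theta})\ge\frac{\mathcal C^{35/34}}{NT}.$$

Decoding alone does remove the mixing time if a polynomial loss is accepted.

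**Proposition 4.6.** *Let $\Theta$ be finite and $m=\lceil N/\sqrt{\mathcal C}\rceil-1$. For every $\theta^\star\in\Theta$ and every ERM $\hat\theta$ over $\Theta$,*

$$\mathbb E\,\mathcal L\big(\tfrac12P_{\hat\theta}+\tfrac12Q_{\hat\theta}\big)=\mathcal O\left(\frac{\mathcal C^{3/2}}{NT}\right).$$

## 5 DISCUSSION

**Comparison with related work.** For logits bounded by $B$, Theorem 4.2 of Yüksel and Flammarion (2025a) gives $\tilde{\mathcal O}(\tau_{\mathrm{mix}}B\mathcal C/NT)$. Corollary 4.2 removes both $\tau_{\mathrm{mix}}$ and $B$ and keeps the fast decay. It is consistent with their counterexample and with that of Chen et al. (2025), since the completed models lie outside the original class.

The rate itself was known for data-dependent mixtures. The new point is that it is attained by one of about $e^{\mathcal R}$ predictors fixed in advance, and that the training loss finds this predictor.

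**Limitations.** Theorem 4.1 is a statistical existence result. The completion depends on $N$, $T$ and $\delta$, and we do not know how to build or evaluate it efficiently. Its members read the whole prefix even when the sources have a short context. The guarantee concerns exact minimizers. Under misspecification, the completion stays as small as the original class only while $\varepsilon$ is at most of the order of the estimation error. We make no claim about unmodified transformers.

**Open questions.** Theorem 4.5 and Proposition 4.6 place the exponent of $\mathcal C$ for decoded ERM between $35/34$ and $3/2$. We have not determined it. It would also be useful to identify architectures that already contain a good approximation of their own completion.

## 6 SKETCH OF PROOFS

Without mixing, the training loss need not concentrate around the test loss uniformly over a class. The proof of Theorem 4.1 avoids this comparison.

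**A certificate.** Take two batches $S,S'$ of training documents, and define

$$U(P)=\ln\sum_x\frac{\hat Q_S(x)\,\hat Q_{S'}(x)}{Q_P(x)}. \tag{8}$$

For every candidate $P$, the error of $Q_P$ is at most $U(P)$ plus the errors of the two progressive mixtures. This inequality is deterministic, so it needs no union bound over candidates. If the batches really come from $P$, then $\mathbb Ee^{U(P)}=1$. It is therefore enough to select a model for which the corpus looks typical in this one respect.

**Selecting a typical model.** A posterior sample is typical by symmetry, which gives Theorem 4.4. A likelihood maximizer need not be. We correct it by assigning weights greedily. Whenever some source often leads to an atypical winner, we raise the weight of that source. This may create new atypical winners elsewhere, but a potential function shows that the process stops with small total weight. The weights become the factors $a_P$ in (7).

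**The lower bound.** A document names a topic and lists the facts that belong to it. Each fact belongs to many topics, so the corpus reveals most of the facts needed for unseen topics. Induced matchings provide a large space of changes to the facts that has low rank on every seen topic and nearly full rank on every unseen one. The ERM is a model that memorizes a little about the training documents and forgets this whole space.

## 7 CONCLUSION

After a small, data-independent change of the model class, empirical risk minimization generalizes as if every token were an independent sample, whatever the dependence inside documents. The change adds a rarely used component that learns in context, and a small penalty that favors models for which the corpus is typical. Changing the decoding alone can lose a polynomial factor.

## ORGANIZATION OF THE APPENDIX

- Appendix A collects three elementary tools.
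- Appendix B proves Theorem 4.1.
- Appendix C proves Theorem 4.4 and Proposition 4.6.
- Appendix D proves Theorem 4.5.

## A PRELIMINARY TOOLS

The first lemma is the standard bound for progressive mixtures (Yang and Barron, 1999).

**Lemma A.1.** *If $\mathrm{KL}(P^N\|\mathbb Q)\le\mathcal R$, then*

$$\mathrm{KL}(P\|Q_P)\le\mathbb E_{S\sim P^m}\mathrm{KL}(P\|\hat Q_S)\le\rho,\qquad\text{where }\rho:=\frac{\mathcal R}{m+1}.$$

*Proof.* The first inequality is convexity. By convexity and the chain rule, $m+1$ times the middle term is at most the divergence of $P^{m+1}$ from the marginal of $\mathbb Q$ on the first $m+1$ documents. This divergence is at most $\mathcal R$. □

**Lemma A.2.** *For distributions $\mu,\nu$ and $t>0$, we have $\mu(\ln(\mu/\nu)>1+t)\le\mathrm{KL}(\mu\|\nu)/t$.*

*Proof.* Let $\ell=\ln(\mu/\nu)$. The variable $\ell-1+e^{-\ell}$ is nonnegative, is at least $\ell-1$, and has $\mu$-mean at most $\mathrm{KL}(\mu\|\nu)$. Apply Markov's inequality. □

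The last tool is a variant of the usual comparison between the Kullback–Leibler divergence and the Hellinger distance.

**Lemma A.3.** *Let $P^\star,P,M$ be distributions with $M\ge P/2$. Suppose that $\ln M\ge\mathbb E\ln\hat Q-\kappa$ pointwise, for a random positive distribution $\hat Q$ and some $\kappa\ge0$. Then*

$$\mathrm{KL}(P^\star\|M)\le\mathbb E\,\mathrm{KL}(P^\star\|\hat Q)+15\,\mathrm h^2(P^\star,M)+4(1+\kappa)\,\mathrm h^2(P^\star,P).$$

*Proof.* Let $\varphi(p,q)=p\ln(p/q)-p+q\ge0$, so that $\mathrm{KL}(P^\star\|M)=\sum_x\varphi(P^\star(x),M(x))$. Where $P^\star\le8M$,

$$\varphi(P^\star,M)\le\frac{(P^\star-M)^2}{M}\le(1+\sqrt8)^2\big(\sqrt{P^\star}-\sqrt M\big)^2,$$

and $(1+\sqrt8)^2<15$. Where $P^\star>8M$,

$$\varphi(P^\star,M)\le P^\star\ln\frac{P^\star}{M}\le\mathbb E\,\varphi(P^\star,\hat Q)+(1+\kappa)P^\star .$$

At these points $P^\star>4P$, so $P^\star\le4(\sqrt{P^\star}-\sqrt P)^2$. Summing over $x$ gives the claim. □

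## B PROOF OF THEOREM 4.1

### B.1 The certificate

For batches $S,S'$ of size $m$, define $U(P)$ by (8), and let

$$V(P)=\mathrm{KL}(P\|\hat Q_S)+\mathrm{KL}(P\|\hat Q_{S'}).$$

**Lemma B.1.** *(i) For all sources $P^\star,P$ and all batches,*

$$\mathrm{KL}(P^\star\|Q_P)\le V(P^\star)+U(P).$$

*(ii) Let $P\in\mathcal F$, and let $S,S'$ be independent with law $P^m$. Then $\mathbb Ee^{U(P)}=1$ and $\mathbb EV(P)\le2\rho$. Each of the events $\{U(P)>8\rho\}$ and $\{V(P)>8\rho\}$ has probability at most $1/4$.*

*Proof.* By Jensen's inequality,

$$\mathrm{KL}(P^\star\|Q_P)-V(P^\star)=\mathbb E_{x\sim P^\star}\ln\frac{\hat Q_S(x)\hat Q_{S'}(x)}{Q_P(x)P^\star(x)}\le U(P).$$

This proves (i).

For (ii), independence gives $\mathbb Ee^{U(P)}=\sum_xQ_P(x)^2/Q_P(x)=1$, and hence $\mathbb EU(P)\le0$. Lemma A.1 gives $\mathbb EV(P)\le2\rho$. By (i) with $P^\star=P$, the variable $V(P)+U(P)$ is nonnegative. Its mean is at most $2\rho$, and it dominates $U(P)$. Markov's inequality gives both tail bounds. □

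### B.2 Selecting a typical model

**Lemma B.2.** *Let $\nu$ and $(\mu_i)_{i\in\mathcal I}$ be distributions on a finite set $\Omega$, where $\mathcal I$ may be infinite, and let $G_i\subseteq\Omega$. Fix $K>0$ and $0<\eta<1/3$, and set $\Lambda=\lceil\log_2(2e^K/\eta)\rceil$. Suppose that, for all $i$,*

$$\mu_i(\mu_i>e^K\nu)\le\eta\qquad\text{and}\qquad\mu_i(\Omega\setminus G_i)\le\frac{\eta}{16\Lambda}.$$

*Then there are weights $w_i\in\{0\}\cup[e^{-K},\infty)$, with sum at most $16\Lambda/\eta$, such that the following holds for every $i$. With probability at least $1-3\eta$ over $\omega\sim\mu_i$, the maximum of $w_j\mu_j(\omega)$ over $j$ is positive, and every maximizer $j$ satisfies $\omega\in G_j$.*

*Proof.* For finitely supported weights with sum $W$, define

$$g=\max\Big\{\nu,\ \max_jw_j\mu_j\Big\},\qquad b=\max\Big\{\nu,\ \max_jw_j\mu_j\mathbb 1_{\Omega\setminus G_j}\Big\},$$

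$$\Phi=\sum_\omega\min\{g(\omega),2b(\omega)\}.$$

We have $b\le g$, and $g$, $b$, $\Phi$ are nondecreasing in each weight. Call $\omega$ *bad* if $b(\omega)=g(\omega)$. The conclusion holds at every outcome that is not bad.

We start from zero weights and maintain the invariant

$$W\le\frac{4\Lambda}{\eta}\,\Phi. \tag{9}$$

The hypothesis on $G_i$ gives $\sum_\omega b(\omega)\le1+\eta W/(16\Lambda)$. Since $\Phi\le2\sum_\omega b(\omega)$, the invariant implies $W\le8\Lambda/\eta+W/2$. Consequently,

$$W\le16\Lambda/\eta\qquad\text{and}\qquad\sum_\omega b(\omega)\le2. \tag{10}$$

Suppose that some $\mu_i$ gives mass more than $3\eta$ to the bad outcomes. The outcomes with $g<e^{-K}\mu_i$ have $\mu_i$-mass at most $\eta$, because $g\ge\nu$. The bad outcomes with $g\ge(2/\eta)\mu_i$ have mass at most $(\eta/2)\sum_\omega b(\omega)\le\eta$. On the remaining bad outcomes, $g/\mu_i$ lies in $[e^{-K},2/\eta)$, which is covered by $\Lambda$ dyadic intervals. Hence there are $t\ge e^{-K}$ and a set $A$ of bad outcomes such that

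$$\mu_i(A)\ge\eta/\Lambda\qquad\text{and}\qquad t\mu_i\le g<2t\mu_i\ \text{ on }A.$$

In particular $w_i<2t$. Raise $w_i$ to $4t$.

On $A$, the function $g$ at least doubles, while $b$ remains at least the old value of $g$. So $\min\{g,2b\}$ at least doubles on $A$, and $\Phi$ grows by at least $t\mu_i(A)\ge t\eta/\Lambda$. Since $W$ grows by at most $4t$, the invariant (9) is preserved.

Each step increases $W$ by at least $2e^{-K}$, so by (10) the process stops. At that point every $\mu_i$ gives mass at most $3\eta$ to the bad outcomes. □

### B.3 The completion

Set

$$\eta=\frac\delta5,\qquad K=\mathcal R+\ln2,\qquad\delta_0=\frac{\eta}{32\Lambda},\qquad\alpha=\frac{\delta_0}{N},$$

with $\Lambda$ as in Lemma B.2. Then $\ln(1/\delta_0)=\mathcal O(\ln(\mathcal R/\delta))$ and $\ln(1/\alpha)=\mathcal O(\ln(N\mathcal R/\delta))$.

**Typical sets.** For an integer $J$, fix $J$ pairs of batches in the corpus, all disjoint and of size $m=\lfloor N/(2J)\rfloor$. Empty batches are allowed. Then $\rho\le2J\mathcal R/N$. Let $G_P$ be the set of corpora in which more than half of the pairs satisfy $U(P)\le u$. We use one of two choices:

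- (a) $J=\lceil8\ln(1/\delta_0)\rceil$ and $u=8\rho$;
- (b) $J=\lceil8\ln(1/\eta)\rceil$ and $u=\ln(2/\delta_0)$.

In both cases $P^N(G_P)\ge1-\delta_0$ for all $P\in\mathcal F$. In case (a), Lemma B.1(ii) and Hoeffding's inequality bound the failure probability by $e^{-J/8}\le\delta_0$. In case (b), each pair fails with probability at most $e^{-u}=\delta_0/2$, and we apply Markov's inequality to the number of failures.

**Weights.** Let $M_P=(1-\alpha)P+\alpha Q_P$ and $\mu_P=M_P^N$. The total variation distance between $\mu_P$ and $P^N$ is at most $N\alpha=\delta_0$. Hence the complement of $G_P$ has $\mu_P$-mass at most $2\delta_0=\eta/(16\Lambda)$.

On the set $\{\mu_P>2P^N\}$ we have $\mu_P\le2(\mu_P-P^N)$, so this set has $\mu_P$-mass at most $2\delta_0$. Therefore

$$\mu_P(\mu_P>e^K\mathbb Q)\le2\delta_0+\mu_P(P^N>e^{\mathcal R}\mathbb Q)\le3\delta_0+\delta/10\le\eta.$$

Lemma B.2 applies with $\nu=\mathbb Q$ and gives weights $w_P$ with sum $W$.

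For each $P$ with $w_P>0$, define the predictor (7) with $a_P=(w_P/W)^{1/(NT)}$. These predictors form $\tilde{\mathcal P}$. Each of them satisfies

$$\ln(W/w_P)\le K+\ln(16\Lambda/\eta)=\mathcal R+\ln(1/\delta_0). \tag{11}$$

The ratios $w_P/W$ sum to one, so the right side of (11) also bounds $\ln|\tilde{\mathcal P}|$. The predictor indexed by $P$ gives the corpus likelihood $(w_P/W)\mu_P$. Thus the ERMs over $\tilde{\mathcal P}$ are exactly the maximizers in Lemma B.2.

**Error of the minimizer.** Fix $P^\star\in\mathcal F$. By Lemma B.2 and the total variation bound, with probability at least $1-3\eta-\delta_0$ the corpus lies in $G_P$ for the index $P$ of every ERM. By Lemma B.1(ii) and Hoeffding's inequality, with probability at least $1-\eta$ more than half of the pairs satisfy $V(P^\star)\le8\rho$. Both events hold with probability at least $1-\delta$.

On these events, let $P$ index an ERM $\hat q$. Some pair belongs to both majorities, and Lemma B.1(i) gives

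$$\mathrm{KL}(P^\star\|Q_P)\le8\rho+u. \tag{12}$$

By (7) and (11),

$$T\mathcal L(\hat q)\le\mathrm{KL}(P^\star\|M_P)+\frac{\mathcal R+\ln(1/\delta_0)}{N}. \tag{13}$$

In case (a), we have $\mathrm h^2(P^\star,Q_P)\le16\rho$ by (12), and $\mathrm h^2(P,Q_P)\le\rho$ by Lemma A.1. The triangle inequality gives $\mathrm h^2(P^\star,P)\le25\rho$, and convexity gives $\mathrm h^2(P^\star,M_P)\le25\rho$. Lemma A.3 with $\hat Q=Q_P$ and $\kappa=\ln(1/\alpha)$ now yields

$$\mathrm{KL}(P^\star\|M_P)=\mathcal O\big(\rho\ln(1/\alpha)\big).$$

Together with (13) and $\rho\le2J\mathcal R/N$, this proves (5).

In case (b), the bound $M_P\ge\alpha Q_P$ and (12) give

$$\mathrm{KL}(P^\star\|M_P)\le8\rho+u+\ln\frac1\alpha=\mathcal O\left(\frac{\mathcal R}{N}\ln\frac1\delta+\ln\frac{N\mathcal R}{\delta}\right).$$

If $\mathcal R\ge N\ln(eN)$, then $\mathcal R/N\ge1$ and $\ln(N\mathcal R)=2\ln N+\ln(\mathcal R/N)\le3\mathcal R/N$. The second term is then absorbed by the first, and (13) proves (6). □

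## C PROOFS OF THEOREM 4.4 AND PROPOSITION 4.6

In this appendix $\mathcal R=\mathcal C$ and $\rho=\mathcal C/(m+1)$.

### C.1 Proof of Theorem 4.4

Let $S,S'$ be two fixed disjoint batches of the corpus. If $\theta^\star\sim\pi$, then $\hat\theta$ is a posterior sample. Its joint law with the corpus is therefore the same as that of $\theta^\star$. Hence $\mathbb EU(P_{\hat\theta})=\mathbb EU(P_{\theta^\star})\le0$, and Lemma B.1 gives

$$\mathbb E\,\mathrm{KL}(P_{\theta^\star}\|Q_{\hat\theta})\le2\rho\le4\mathcal C/N.$$

For the second claim, let $F_\theta$ be the set of priors for which the bound holds when $\theta^\star=\theta$. All likelihoods are positive, so the risk is continuous in $\pi$ and $F_\theta$ is closed. By the first claim, every prior lies in $F_\theta$ for some $\theta$ in its support. The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets of a simplex with this property have a common point. □

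### C.2 Proof of Proposition 4.6

Fix a value $\theta$ taken by $\hat\theta$ with positive probability. Write $\ell=\ell_\theta=-\ln\mathbb P(\hat\theta=\theta)$, and let $\nu$ be the law of the corpus given $\hat\theta=\theta$. On this event $P_\theta^N\ge(P^\star)^N$, so

$$\nu\le e^{\ell}\min\{(P^\star)^N,P_\theta^N\}.$$

This has two consequences. First, $\mathrm{KL}(\nu\|P_\theta^N)\le\ell$. Second, bounding the minimum by the geometric mean and summing gives $1\le e^\ell(1-\mathrm h^2(P^\star,P_\theta)/2)^N$. Hence $\mathrm h^2(P^\star,P_\theta)\le2\ell/N$.

Let $S$ consist of the documents at $m$ uniformly chosen distinct positions. Its unconditional law is $(P^\star)^m$. By Han's inequality and convexity, its law given $\hat\theta=\theta$ has divergence at most $m\ell/N$ from $P_\theta^m$. The Donsker–Varadhan inequality then gives, for every $x$,

$$\ln Q_\theta(x)\ge\mathbb E\big[\ln\hat Q_S(x)\mid\hat\theta=\theta\big]-m\ell/N.$$

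Let $M=(P_\theta+Q_\theta)/2$. By the triangle inequality, convexity and Lemma A.1, $\mathrm h^2(P^\star,M)\le4\ell/N+\rho$. Lemma A.3 with $\kappa=\ln2+m\ell/N$ yields

$$\mathrm{KL}(P^\star\|M)\le\mathbb E\big[\mathrm{KL}(P^\star\|\hat Q_S)\mid\hat\theta=\theta\big]+15\rho+\frac{76\ell}{N}+\frac{8m\ell^2}{N^2}.$$

A union bound gives $\mathbb P(\ell_{\hat\theta}>\mathcal C+t)\le e^{-t}$. Thus $\mathbb E\ell_{\hat\theta}=\mathcal O(\mathcal C)$ and $\mathbb E\ell_{\hat\theta}^2=\mathcal O(\mathcal C^2)$. Averaging over $\hat\theta$ and using Lemma A.1, the expected divergence is at most

$$16\rho+\mathcal O\left(\frac{\mathcal C}{N}+\frac{m\mathcal C^2}{N^2}\right).$$

Since $m\le N/\sqrt{\mathcal C}\le m+1$, this is $\mathcal O(\mathcal C^{3/2}/N)$. □

## D PROOF OF THEOREM 4.5

A matching in a graph is *induced* if no other edge joins two of its vertices. We use the following result, which is Theorem 2.21 in the arXiv version of Alon et al. (2013), with their parameters $C=34$ and $d=0.19n$.

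**Theorem D.1.** *For infinitely many $v$, there is a graph on $2v$ vertices that misses at most $(2v)^{1.942}$ edges and whose edges can be partitioned into at most $(2v)^{1.942}$ induced matchings.*

Fix such a graph with $v$ large, and let $r=\lceil8v^{0.942}\rceil$.

**Topics and facts.** Call $v$ of the vertices *rows*. At least half of the other $v$ vertices have at most $r$ non-neighbors. Choose $n_0$ of these as *topics*, where $n_0$ is a power of two in $(v/4,v/2]$.

Let $c\le4v^{1.942}$ be the number of matchings, and let $e(a,i)$ be the matching that contains the edge $ai$. A vector $f\in\mathbb F_2^c$ assigns a bit to each matching. For a topic $i$, define $f[i]\in\mathbb F_2^v$ by $f[i]_a=f_{e(a,i)}$ if row $a$ is adjacent to $i$, and $f[i]_a=0$ otherwise.

**Lemma D.2.** *For every set $I$ of topics there is a subspace $Z_I\subseteq\mathbb F_2^c$ whose image $Z_I[j]$ has dimension at most $r$ for each topic $j\notin I$, and at least $v-r$ for each $j\in I$.*

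*Proof.* Write $\mathbf 1_k$ for a standard basis vector. For each row $a$, let

$$\sigma_a=\sum_{i\in I:\ ai\text{ is an edge}}\mathbf 1_{e(a,i)},$$

and let $Z_I$ be the span of these vectors.

Suppose that $a$ is adjacent to $j$. If edges $ai$ and $a'j$ lie in the same matching, then the edge $aj$ joins two vertices of that matching. It therefore belongs to the matching, which forces $i=j$ and $a'=a$. Hence $\sigma_a[j]=\mathbf 1_a$ if $j\in I$, and $\sigma_a[j]=0$ otherwise. All but at most $r$ rows are adjacent to $j$, which gives both bounds. □

**The class.** Let $T_0=\log_2n_0+r+v$. We read a string in $\{0,1\}^{T_0}$ as a topic $i$, a tag $\xi\in\{0,1\}^r$ and a body in $\mathbb F_2^v$. The pair $(i,\xi)$ is its *header*. The parameter set $\Theta$ consists of the following sets of strings.

- For each $f$, the *plain* set $Y_f=\{(i,\xi,f[i])\}$, where the header is arbitrary. It has $n_02^r$ elements.
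- For each $f$ and each set $H$ of $s$ headers, with $1\le s\le n_0/2$, a *memorizing* set. Let $I$ be the set of topics absent from $H$. For $i\notin I$, fix an $r$-dimensional subspace $V_{I,i}\supseteq Z_I[i]$ that depends only on $I$ and $i$. Put
$$Y_{H,f}=\{(i,\xi,f[i]+z):(i,\xi)\in H,\ z\in V_{I,i}\}.$$
This set has $s2^r$ elements.

Equal sets are the same parameter. Counting gives

$$rn_0/2\le\log_2|\Theta|\le1+c+\tfrac12n_0(\log_2n_0+r).$$

Thus $\mathcal C=\ln|\Theta|$ is of order $v^{1.942}$. In particular, $N,T\ge\mathcal C$ implies $N,T>T_0$.

The model indexed by $Y$ generates a document in three steps.

1. It draws a flag, equal to one with probability $\beta=n_0/(8N)$.
2. If the flag is one, it draws a uniform string from $Y$ and flips each bit independently with probability $\zeta=1/(10NT_0)$. Otherwise it draws $T_0$ uniform bits.
3. It fills the document up to length $T$ with uniform bits.

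All next-token probabilities lie in $[\zeta,1-\zeta]$, so the logits can be taken to be bounded by $\ln(10N^2)$.

**Identifying the ERM.** Let $\theta^\star=Y_f$ with $f$ uniform, and let $n$ be the number of flagged training documents. Let $\mathcal E$ be the event that $1\le n\le n_0/2$, no bit is flipped, and the flagged documents have distinct headers. This event does not depend on $f$, and

$$\mathbb P(\mathcal E)\ge1-e^{-n_0/8}-\tfrac14-\tfrac1{10}-n_02^{-r}\ge\tfrac12 .$$

On $\mathcal E$, let $H$ be the set of observed headers. We claim that $Y_{H,f}$ is the unique ERM.

Only the flagged strings distinguish between models. Under the model $Y$, a string in $Y$ has probability between $(1-\frac1{10N})/|Y|$ and $1/|Y|$. A string outside $Y$ has probability at most $1/(10N|Y|)$. Measure likelihoods in units of $(n2^r)^{-n}$. Then $Y_{H,f}$ has likelihood at least $0.9$. Consider any other parameter, with $s2^r$ elements.

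- If $s>n$, which covers all plain sets, its likelihood is at most $(n/(n+1))^n\le1/2$.
- If $s\le n$, it is a memorizing set and misses $k\ge n-s$ of the observed strings. Also $k\ge1$, since otherwise it would have the same headers and cosets as $Y_{H,f}$. Using $(n/s)^n\le(en)^{n-s}$, its likelihood is at most $(en)^{n-s}(10N)^{-k}\le(e/10)^k<1/2$.

This proves the claim.

**Information lost.** Let $I$ be the set of topics absent from $H$, so that $|I|\ge n_0/2$. The set $Y_{H,f}$ does not change when an element of $Z_I$ is added to $f$. Condition on $\mathcal E$, on $H$ and on the coset $f+Z_I$. Then $q_{\hat\theta}$ is fixed, while $f$ is uniform on the coset.

For a fixed predictor, the average of $\mathrm{KL}(P^\star\|\cdot)$ over $f$ is at least the mutual information between $f$ and a new document. By Lemma D.2, a flagged string carries, before the flips,

$$\frac{\ln2}{n_0}\sum_j\dim Z_I[j]\ge\frac{\ln2}{2}(v-r)$$

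nats about $f$. The flips remove at most their own entropy, which is at most $T_0\zeta\ln(e/\zeta)\le1$. A new document therefore carries at least $\beta v/4$ nats when $v$ is large.

Removing the conditioning and averaging over $f$,

$$\mathbb E\,\mathcal L(q_{\hat\theta})\ge\frac1T\cdot\frac12\cdot\frac{\beta v}{4}\ge\frac{v^2}{256\,NT}.$$

Finally, $1.942\cdot\frac{35}{34}<2$, so $\mathcal C^{35/34}=o(v^2)$. For large $v$, some plain set $Y_f$ therefore satisfies the stated bound. □
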